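\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,hscale=0.75]{geometry}
\usepackage{hyperref}

\newtheorem{counter}{Counter}[section]
\newtheorem{lem}[counter]{Lemma}
\newtheorem{thm}[counter]{Theorem}
\newtheorem{prop}[counter]{Proposition}
\newtheorem{cor}[counter]{Corollary}
\newtheorem{conj}[counter]{Conjecture}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title[Stable Centroidal Voronoi Tessellations in High Dimension]{The Geometric Complexity of Optimal and Stable Centroidal Voronoi Tessellations in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
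We determine the asymptotic geometry of optimal centroidal Voronoi tessellations as the dimension $d$ tends to infinity, and we show that every \emph{local} minimizer of the quantization energy has the same geometry. Uniformly in the number of generators, almost all of the volume is filled by cells with asymptotically equal volume radii and with the optimal normalized second moment $1/(2\pi e)$. When faces are weighted by the volume they span with their generators, almost all of the weight in codimension $k$ is carried by $(k+1)^{d/2+o(d)}$ faces per such cell, and no fewer suffice. In particular, the effective number of facets is $2^{d/2+o(d)}$. We also bound the number of facets of every cell of a local minimizer in every dimension. For global minimizers the bound is $4e\cdot 20^{d/2}$, which gives $972$ in 3D.
\end{abstract}

\maketitle

\textbf{Classification.} 52C35, 52C45, 52A23, 49Q20, 94A34.

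\section{Introduction}

Optimal quantization asks how $n$ points should be placed so that a random point is as close as possible to the nearest of them (cf.\ \cite{DFG,CS,Gr2}). We work without boundary, on a flat torus $\T=\R^d/\Gamma$ of unit volume, $d\ge2$. A configuration of $n$ points in $\T$ is identified with a $\Gamma$-periodic set $Y\subset\R^d$. Each \emph{generator} $y\in Y$ has a Voronoi cell
\[
V_y=\{x\in\R^d:\ |x-y|\le|x-y'|\ \text{ for all } y'\in Y\},
\]
and the energy of $Y$ is
\begin{equation}\label{energy}
E=E(Y):=\int_\T h(x)\dd x,\qquad h(x):=\dist^2(x,Y).
\end{equation}
The critical points of \eqref{energy} are the \emph{centroidal Voronoi tessellations} (CVTs), in which each generator is the centroid of its cell. Global minimizers are called \emph{optimal} CVTs. The central prediction about them is due to Gersho \cite{Ge}.

\begin{conj}\label{Gersho} {\bf Gersho's Conjecture.}
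In each dimension there is a space-filling polytope to which, after rescaling, the cells of optimal CVTs become congruent as $n\to\infty$.
\end{conj}

In 2D the polytope is the regular hexagon \cite{FT,Gr1,Gr2}. The conjecture is open for every $d\ge3$. Among lattices, the minimizer is the BCC lattice in 3D, by Barnes and Sloane \cite{BS}, and $D_4$ in 4D, by Liu \cite{Liu}. Ayd{\i}n and Iacobelli \cite{AI} and Luo and Xie \cite{LX} recently proved that BCC is stable under small periodic perturbations. Much less is known about the true minimizers. Choksi and Lu \cite{CL} proved that the number of faces of their cells is bounded independently of $n$. They also pointed out two difficulties which remain: the energy has a multitude of critical points, and for these a cell might have of order $n$ faces.

The purpose of this paper is to answer two questions which grow out of \cite{CL}. How many faces does an optimal cell really use? And which features of the optimal CVT belong already to the local minimizers, which are what a descent method can be expected to find? In high dimension both questions have sharp answers (cf.\ Theorem \ref{main} and Corollary \ref{cor}). For every local minimizer, on every torus and for every $n$:
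\medskip
\begin{itemize}
\item the cells which fill all but a vanishing part of the volume have the same volume radius and the same normalized second moment as a ball, up to factors $1+o(1)$;
\medskip
\item the faces of codimension $k$ have a definite size, and the effective number of them per cell is $(k+1)^{d/2+o(d)}$.
\end{itemize}
\medskip
The first statement says that in high dimension a local minimizer cannot be poor because its cells have the wrong shape. The only remaining possibility is that it wastes generators on a set of vanishing volume. To our knowledge the second statement is new even for global minimizers. Neither holds for arbitrary CVTs (cf.\ Section \ref{sec-examples}).

\section{Stable CVTs: Previous results and the statement of our main theorems}

\subsection{Two Previous Results}

Throughout, $\omega_d$ is the volume of the unit ball of $\R^d$, and $|A|$ is the volume of $A$ in its own dimension (a point has volume one).

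\begin{thm}\label{Zador} {\bf (Zador \cite{Za}.)}
As $n\to\infty$, the minimum of $n^{2/d}E$ converges to a constant $\tau_d$, and
\[
\frac{d}{d+2}\,\omega_d^{-2/d}\ \le\ \tau_d\ \le\ \omega_d^{-2/d}\int_0^\infty v^{2/d}e^{-v}\dd v .
\]
\end{thm}

The lower bound is the \emph{sphere bound}. It holds for $n^{2/d}E(Y)$ for every configuration, since a ball has the least second moment among sets of given volume. Both bounds are asymptotic to $d/(2\pi e)$. The upper bound comes from random points, and the best lattices also attain $d/(2\pi e)$ asymptotically (cf.\ \cite{ZF}). For the cells of random points in high dimension, see \cite{AS}. These results concern particular constructions, and do not describe an arbitrary local minimizer.

\begin{thm}\label{ChoksiLu} {\bf (Choksi and Lu \cite{CL}.)}
Every cell of an optimal CVT of the unit cube in $\R^3$ has diameter comparable to $n^{-1/3}$, volume comparable to $n^{-1}$, and at most $N_*\approx2.94\times10^{20}$ faces.
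\end{thm}

As noted in \cite{CL}, the argument applies on tori and in any dimension. Like that of Gruber \cite{Gr2}, it relocates a generator to a distant cell, and so it needs global minimality. For comparison, the Voronoi cell of a generic lattice has $2(2^d-1)$ facets.

\subsection{Stability and the Weight of a Face}

If $F$ is a facet of $V_y$, let $y_F$ be the generator on its other side and let $\ell_F=|y_F-y|$. We call $Y$ a \emph{stable CVT} if, for every generator $y$ and every unit vector $\nu$,
\begin{equation}\label{stable}
\int_{V_y}(x-y)\dd x=0,\qquad
\sum_{F\text{ facet of }V_y}\frac1{\ell_F}\int_F\big((x-y)\cdot\nu\big)^2\ \le\ |V_y| .
\end{equation}
These are the first and second order conditions for moving one generator while the others stay fixed (cf.\ \cite{Po,DFG}).

\begin{prop}\label{locmin}
Suppose that no cell meets one of its nontrivial $\Gamma$-translates, and that no small displacement of a single point of $\T$ in the configuration lowers $E$. Then $Y$ is a stable CVT.
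\end{prop}

Let $\F_k$ be the set of faces of codimension $k$ of the tessellation, modulo $\Gamma$. For $F\in\F_k$, let $F^*$ be the convex hull of the generators whose cells contain $F$. This is the dual Delaunay polytope, and it has dimension $k$. The affine hulls of $F$ and $F^*$ are orthogonal and meet in one point $c_F$. The vertices of $F^*$ have a common distance $r_F$ from $c_F$, and
\begin{equation}\label{pyth}
h(\xi)=r_F^2+|\xi-c_F|^2\qquad\text{for }\xi\in F .
\end{equation}
We define the \emph{weight} $w(F)$ and the \emph{volume radius} $\rho_F$ by
\[
w(F):=\binom dk^{-1}|F|\,|F^*|=\omega_d\,\rho_F^{\,d}.
\]
The weight of a cell is its volume. The weight of a facet is the volume of the double pyramid over it whose apexes are its two generators. For each $k$ the weights add up to one (cf.\ Lemma \ref{ident}). Finally, writing $\avg$ for a mean value, we set
\[
s_y:=\avg_{V_y}|x-y|^2,\qquad\text{so that}\qquad E=\sum_{y\bmod\Gamma}|V_y|\,s_y .
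\]
The normalized second moment of $V_y$ is $s_y/(d\,|V_y|^{2/d})$.

\subsection{The Statement of Our Results}

The letters $C,c$ denote positive absolute constants, and $C_k,c_k$ denote constants which depend only on $k$. None of them depends on $d$, $n$ or $\T$.

\begin{thm}\label{main}
For every integer $k\ge0$ there is $d_k$ such that every stable CVT in dimension $d\ge d_k$ satisfies
\begin{align}
\sum_{F\in\F_k}w(F)\,\Big|\rho_F^2-\frac{E}{k+1}\Big|&\le C_k\,d^{-1/6}E,\label{law}\\
\sum_{F\in\F_k}w(F)\,\Big|r_F^2-\frac{kE}{k+1}\Big|&\le C_k\,d^{-1/6}E.\label{radii}
\end{align}
\end{thm}

The number $kE/(k+1)$ is the squared circumradius of a regular $k$-simplex with edge $\sqrt{2E}$. To interpret \eqref{law}, put
\[
n_*:=\omega_d^{-1}E^{-d/2}.
\]
By the sphere bound, any configuration with energy at most $E$ has at least $n_*/e$ generators.

\begin{cor}\label{cor}
For $d$ large, every stable CVT has the following properties.
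\begin{itemize}
\item[(i)] All but $Cd^{-1/12}$ of the volume is filled by cells $V_y$ for which both $s_y$ and $\rho_{V_y}^2$ lie within $d^{-1/12}E$ of $E$. There are at most $n_*\exp(d^{11/12})$ such cells, and each has normalized second moment $(1+O(d^{-1/12}))/(2\pi e)$.
\item[(ii)] We have
\[
n^{2/d}E\ \le\ (1+Cd^{-1/6})\,\big(n\max_y|V_y|\big)^{2/d}\,\tau_d .
\]
Thus the CVT is optimal up to a factor $1+o(1)$, unless some cell is exponentially larger than the average one.
\item[(iii)] Fix $k\ge0$ and $\theta\in(0,1)$. The least number of faces of codimension $k$ whose weights add up to at least $\theta$ is
\begin{equation}\label{count}
n_*\,(k+1)^{d/2}\exp\big(O_{k,\theta}(d^{5/6})\big).
\end{equation}
\end{itemize}
\end{cor}

Our second theorem concerns every cell, in every dimension. Let $R=\max\sqrt h$ be the covering radius of $Y$.

\begin{thm}\label{every}
Let $d\ge2$.

\noindent (i) Every cell of a stable CVT has at most $(Cd^5)^d$ facets.

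\noindent (ii) Let $Y$ be an optimal CVT, with $n$ so large that $4R$ is less than the length of every nonzero vector of $\Gamma$. Then any cells $V,V'$ satisfy
\begin{align}
\diam(V)&\le 4^{1+1/d}(n\omega_d)^{-1/d},\label{diam}\\
|V'|&\le 604\,|V|,\label{vol}\\
V\text{ has at most }&\,4e\cdot20^{d/2}\text{ facets}.\label{faces}
\end{align}
Moreover, for such $Y$ one may replace $n_*$ by $n$ in \eqref{count}.
\end{thm}

\medskip
{\bf Remark:} For $d=3$, \eqref{faces} gives $972$ faces. By \eqref{count} with $k=1$, the mean number of facets in an optimal CVT is at least $2^{d/2-o(d)}$. Hence the exponential order of \eqref{faces} is correct.

\section{The proof of Theorem \ref{main}}\label{sec-main}

The main idea is to compare two rates of growth. Enlarge a cell by admitting the points at which its generator is almost the nearest one. Stability bounds from above the rate at which the volume then grows. On the other hand, the enlarged cell contains most small random perturbations of the points of the original cell, and this forces fast growth unless the volume radius is large. A face of codimension $k$ is treated in the same way, using $k+1$ cells at once.

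We fix
\[
\delta:=d^{-1/3},\qquad t:=d^{-1/6}=\sqrt\delta ,
\]
and for $u\ge0$ we define the enlarged cell
\[
V_y(u):=\{x\in\R^d:\ |x-y|^2\le h(x)+u\}.
\]
For a function $f=f(F,\xi,\zeta)$ we write
\[
\langle f\rangle_k:=\binom dk^{-1}\sum_{F\in\F_k}\int_F\int_{F^*}f\dd\zeta\dd\xi .
\]
We need four lemmas, whose proofs are deferred to Section \ref{sec-lemmas}.

\begin{lem}\label{cell}
(One cell) Let $V=V_y$ be a cell of a stable CVT and let $s=s_y$. Then:
\begin{itemize}
\item[(a)] $\int_V|f-\avg_Vf|^2\le C\,\frac{s\log d}{d}\int_V|\nabla f|^2$ for all $f\in H^1(V)$;
\item[(b)] $B(y,c\sqrt s/d^2)\subseteq V\subseteq B(y,C\sqrt{ds})$;
\item[(c)] the set of $x\in V$ with $\big||x-y|^2-s\big|>\delta s$ has volume at most $C\exp(-d^{1/7})|V|$;
\item[(d)] $|V_y(u)|\le|V|\exp\big((1+C\delta)\frac{du}{2s}\big)$ for all $u\ge0$.
\end{itemize}
In addition, the tessellation satisfies
\begin{equation}\label{m1}
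\langle r_F^2\rangle_1\ge(1-C\delta)E/2 .
\end{equation}
\end{lem}

\begin{lem}\label{var}
(Equal pressure) For $d$ large, every stable CVT satisfies
\[
\int_\T(h-E)^2\dd x\le\frac{C\log d}{d}\,E^2 .
\]
\end{lem}

\begin{lem}\label{ident}
(From one skeleton to the next) For every periodic set $Y$ and $1\le k\le d$,
\[
\langle1\rangle_k=1,\qquad
\langle h(\xi)\rangle_k\le\Big(1+\frac2{d-k+1}\Big)\langle h(\xi)\rangle_{k-1},\qquad
\langle r_F^2\rangle_k\ge\frac{2k}{k+1}\langle r_F^2\rangle_1 .
\]
\end{lem}

\begin{lem}\label{riesz}
(Spreading) Let $A,B\subset\R^d$ have volumes $\omega_da^d>0$ and $\omega_d\beta^d$. Let $X$ be uniform in $A$, and let $Z$ be independent of $X$ and uniform in the ball $B(0,b)$. If $X+Z\in B$ with probability at least $1/2$, then
\[
\beta^2\ge(1-Cd^{-1/2})(a^2+b^2).
\]
\end{lem}

The last inequality of Lemma \ref{ident} is an averaged form of an inequality which Rogers \cite{Ro} used for packings. Lemma \ref{riesz} is a version of the restricted Brunn--Minkowski inequality of Szarek and Voiculescu \cite{SV}.

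For the rest of this section $k$ is fixed, $d$ is large in terms of $k$, and $Y$ is a stable CVT.

\subsection{Upper bound on the mean size of a face}

Let $q_F:=\avg_F|\xi-c_F|^2$. Since $\langle h\rangle_0=E$, Lemma \ref{ident} gives $\langle h\rangle_k\le(1+C_k/d)E$. Together with \eqref{m1}, it also gives $\langle r_F^2\rangle_k\ge(1-C\delta)kE/(k+1)$. By \eqref{pyth},
\begin{equation}\label{qmean}
\langle q_F\rangle_k\le(1+C_k\delta)\frac E{k+1},\qquad \langle r_F^2\rangle_k\le 2E .
\end{equation}
Put $m=d-k$. Comparison with balls yields
\[
|F|\le\omega_m\Big(\frac{m+2}m\,q_F\Big)^{m/2}\le e\,\omega_m\,q_F^{m/2},\qquad |F^*|\le\omega_k\,r_F^k .
\]
As $\omega_m\le d^{k/2}\omega_d$ and $\binom dk\ge c_kd^k$, we get $\rho_F^d\le C_k\,q_F^{m/2}r_F^k$. The weighted arithmetic--geometric mean inequality and \eqref{qmean} now give
\begin{equation}\label{upper}
\rho_F^2\le\tilde q_F:=\Big(1+\frac{C_k}d\Big)\Big(q_F+\frac kd\,r_F^2\Big),
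\qquad
\langle\tilde q_F\rangle_k\le(1+C_k\delta)\frac E{k+1}.
\end{equation}

\subsection{Lower bound on the size of most faces}

Choose $F\in\F_k$ with probability $w(F)$, and then choose $\xi\in F$ and $\zeta\in F^*$ uniformly and independently. The expectation for this choice is $\langle\cdot\rangle_k$. Call an event \emph{likely} if it fails with probability at most $C_kt$. We prove that
\begin{equation}\label{lower}
\rho_F^2\ge(1-C_kt)\frac E{k+1}\qquad\text{is likely.}
\end{equation}

\begin{proof}({\bf of statement} \eqref{lower})
For $0<\sigma<1$ let $X_\sigma=(1-\sigma)\xi+\sigma\zeta$. Given $F$, this point is uniform in $(1-\sigma)F+\sigma F^*$, which is a cell of Edelsbrunner's mixed complex \cite{Ed}. The volume of that set is $p_\sigma w(F)$, where
\[
p_\sigma=\binom dk\sigma^k(1-\sigma)^{d-k}.
\]
Every vertex of $F^*$ is at distance $\sqrt{h(\xi)}$ from $\xi$, so
\begin{equation}\label{near}
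|X_\sigma-\xi|\le\sigma\sqrt{h(\xi)} .
\end{equation}

\begin{itemize}
\item Claim 1: the law of $X_\sigma$ on $\T$ has density at most $1/p_\sigma$.
\end{itemize}
If $y$ is a nearest generator to $\xi$ and $y'$ is a nearest generator to $\xi'$, then $(\xi-\xi')\cdot(y-y')\ge0$. Taking convex combinations, $(\xi-\xi')\cdot(\zeta-\zeta')\ge0$ for any two triples $(F,\xi,\zeta)$ and $(F',\xi',\zeta')$. If the two triples give the same point $X_\sigma$, it follows that $\xi=\xi'$. Almost surely $\xi$ lies in the relative interior of $F$, and then it determines $F$. Hence the sets $(1-\sigma)F+\sigma F^*$, over all faces in $\R^d$ of codimension $k$, are disjoint up to null sets. This proves Claim 1.

\medskip
\begin{itemize}
\item Claim 2: it is likely that $h(\xi)\le(1+2\delta)s_y$ for every vertex $y$ of $F^*$.
\end{itemize}
Take $\sigma=d^{-4}$. Suppose that the inequality fails for a vertex $y$, which we place at the origin. Then $\xi\in V_y$ and $|\xi|^2>(1+2\delta)s_y$. By \eqref{near} and Lemma \ref{cell}(b), the distance $|X_\sigma-\xi|$ is at most $1/d$ times the radius of a ball about $0$ contained in $V_y$. Thus $X_\sigma/(1+1/d)$ lies in $V_y$, and by \eqref{near} its squared norm exceeds $(1+\delta)s_y$. By Lemma \ref{cell}(c), $X_\sigma$ lies in a set of volume at most $C\exp(-d^{1/7})|V_y|$ which depends only on $y$. Summing over $y$ modulo $\Gamma$ and using Claim 1, the failure probability is at most $Cd^{4k}\exp(-d^{1/7})$. This proves Claim 2.

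\medskip
From now on $X=X_{1/d}$ and $p=p_{1/d}\in[c_k,1]$. Let $Z$ be independent and uniform in $B(0,\sqrt{tE})$, and let $X'=X+Z$. Both $X$ and $X'$ have density at most $C_k$ on $\T$. For each $F$, fix affinely independent vertices $y_0,\dots,y_k$ of $F^*$, compatibly with $\Gamma$. They determine the face, since $F=\bigcap_iV_{y_i}$. Call a generator \emph{large} if $s_y\ge(1-4\delta)E$, and put $u=(t+5\delta)E$.

\begin{itemize}
\item Claim 3: it is likely that all the $y_i$ are large and that $X'\in\bigcap_iV_{y_i}(u)$.
\end{itemize}
By Lemma \ref{var}, the set where $|h-E|>\delta E$ has volume at most $C(\log d)/(d\delta^2)\le Ct$. So it is likely that
\[
|h(X)-E|\le\delta E\qquad\text{and}\qquad|h(X')-E|\le\delta E .
\]
Since $\sqrt h$ is $1$-Lipschitz, \eqref{near} then gives $|h(\xi)-E|\le2\delta E$ and $|X-y_i|^2\le(1+3\delta)E$. With Claim 2, this shows that the $y_i$ are likely to be large.

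Given such $F,\xi,\zeta$, the variable $2Z\cdot(X-y_i)$ has mean zero and variance at most $CtE^2/d$. By Chebyshev's inequality it is likely to be at most $\delta E$ for every $i$. In that case
\[
|X'-y_i|^2\le(1+t+4\delta)E\le h(X')+u,
\]
which proves Claim 3.

\medskip
Let $M(x)$ be the number of large generators $y$ with $x\in V_y(u)$. By Lemma \ref{cell}(d),
\[
\int_\T M\dd x=\sum_{y\text{ large}\bmod\Gamma}|V_y(u)|\le e^K,\qquad K:=(t+C\delta)\frac d2 .
\]
Hence it is likely that $M(X')\le de^K$. Define
\[
B_F:=\{x:\ M(x)\le de^K\}\cap\bigcap_{i=0}^kV_{y_i}(u)
\]
if all the $y_i$ are large, and $B_F:=\emptyset$ otherwise. We have shown that $X'\in B_F$ is likely. By Markov's inequality, it is likely that $F$ satisfies
\begin{equation}\label{half}
\mathbb P(X'\in B_F\mid F)\ge1/2 .
\end{equation}

A face is determined by its $k+1$ chosen generators. So a point of $\R^d$ lies in $B_F$ for at most $(de^K)^{k+1}$ faces, and therefore
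\[
\big\langle|B_F|/w(F)\big\rangle_k=\sum_{F\in\F_k}|B_F|\le(de^K)^{k+1}.
\]
By Markov's inequality again, it is likely that
\begin{equation}\label{small}
|B_F|\le d^{k+2}e^{(k+1)K}w(F).
\end{equation}

For a face satisfying \eqref{half} and \eqref{small}, Lemma \ref{riesz} gives
\[
(1-Cd^{-1/2})\big(p^{2/d}\rho_F^2+tE\big)\le d^{2(k+2)/d}\,e^{2(k+1)K/d}\,\rho_F^2 .
\]
Dividing by $\rho_F^2$ and recalling that $t^2=\delta$, we obtain
\[
1+\frac{tE}{\rho_F^2}\le(1+C_k\delta)\,e^{(k+1)t}\le1+(k+1)t+C_kt^2 .
\]
Thus $E/\rho_F^2\le k+1+C_kt$, which is \eqref{lower}.
\end{proof}

\subsection{The sizes of faces and of their duals: proof of statements \eqref{law} and \eqref{radii}}

\begin{proof}({\bf of statements \eqref{law} and \eqref{radii}})
Let $a=E/(k+1)$, and let $f$ be either $\rho_F^2$ or $\tilde q_F$. By \eqref{upper}, $\langle f-a\rangle_k\le C_k\delta E$. By \eqref{upper} and \eqref{lower}, $\langle(a-f)_+\rangle_k\le C_ktE$. Since $|f-a|=(f-a)+2(a-f)_+$, we get
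\[
\langle|f-a|\rangle_k\le C_ktE .
\]
For $f=\rho_F^2$ this is \eqref{law}. For $f=\tilde q_F$ it gives $\langle|q_F-a|\rangle_k\le C_ktE$, because $\langle|\tilde q_F-q_F|\rangle_k\le C_kE/d$.

Next, Claim 1 and Lemma \ref{var} give $\langle|h(X)-E|\rangle_k\le C_k\delta E$. By \eqref{near}, the same bound holds for $h(\xi)$. Since $r_F^2=\avg_Fh-q_F$ by \eqref{pyth}, statement \eqref{radii} follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
(i) Lemma \ref{var} gives $\sum|V_y||s_y-E|\le CtE$, and \eqref{law} with $k=0$ gives the same bound for $\rho_{V_y}^2$. Markov's inequality yields the first assertion. Each of the cells in question has volume at least $(1-d^{-1/12})^{d/2}/n_*$, which bounds their number. The normalized second moment is $s_y/(d\,\omega_d^{2/d}\rho_{V_y}^2)$, and $d\,\omega_d^{2/d}=2\pi e\,(1+O(d^{-1}\log d))$.

(ii) By \eqref{law}, some cell has $\rho_V^2\ge(1-Ct)E$. Hence $E\le(1+Ct)\,\omega_d^{-2/d}\max|V_y|^{2/d}$. Now use the sphere bound for $\tau_d$.

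(iii) By \eqref{law} and Markov's inequality, there is $\eta=O_{k,\theta}(t)$ such that the faces with $|(k+1)\rho_F^2/E-1|>\eta$ have total weight at most $\frac12\min(\theta,1-\theta)$. Each of the remaining faces has weight
\[
n_*^{-1}(k+1)^{-d/2}\exp(O(\eta d)).
\]
The remaining faces have total weight between $\theta$ and $1$, which gives the upper bound in \eqref{count}. Any family of total weight at least $\theta$ contains remaining faces of total weight at least $\theta/2$, which gives the lower bound.
\end{proof}

\section{Bounds for every cell: proof of Theorem \ref{every}}\label{sec-every}

\subsection{Stable CVTs: proof of Theorem \ref{every}{\it (i)}}

\begin{proof}
Fix $y$ and let $y'$ be a neighbor across a facet. We use Lemma \ref{cell}(b) repeatedly. First, $c\sqrt{s_y}/d^2\le|y-y'|/2\le C\sqrt{ds_y}$. The cell $V_{y'}$ has a point at distance at least $|y-y'|/2$ from $y'$, so $\sqrt{s_{y'}}\ge c\sqrt{s_y}/d^{5/2}$. Hence $V_{y'}$ contains the ball $B(y',c\sqrt{s_y}/d^{9/2})$. These balls have disjoint interiors and lie in $B(y,C\sqrt{ds_y})$. Comparing volumes, there are at most $(Cd^5)^d$ of them.
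\end{proof}

\subsection{Optimal CVTs: proof of statements \eqref{diam}--\eqref{faces}}

Following \cite{Gr2,CL}, we remove one generator and insert another. The improvement comes from an integration by parts, which gains a factor $d+1$ in the cost of the removal.

\begin{proof}
Let $V$ be a cell, with generator at the origin. Its neighbors satisfy $\ell_F\le2R$, so none of them lies in $\Gamma$. Removing the generator therefore raises the energy by at most $\int_V\phi$, where
\[
\phi(x)=\min_F\big(|x-y_F|^2-|x|^2\big)=\min_F\big(\ell_F^2-2x\cdot y_F\big).
\]
Almost everywhere $\phi-x\cdot\nabla\phi$ equals one of the numbers $\ell_F^2$, and $\phi$ vanishes on $\partial V$. Integrating by parts,
\[
(d+1)\int_V\phi=\int_V(\phi-x\cdot\nabla\phi)\le4R^2|V| .
\]
Now insert a generator at a point $z$. The removal has only increased the distance function. So the insertion lowers the energy by at least $\int_A(h-|x-z|^2)$, for any set $A$ which projects injectively to $\T$. By minimality,
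\begin{equation}\label{exchange}
\int_A\big(h(x)-|x-z|^2\big)\dd x\le\frac{4R^2|V|}{d+1}.
\end{equation}

\medskip
{\em Step 1: the diameter.} Take $z$ with $h(z)=R^2$, and $A=B(z,R/2)$. On $A$ the integrand is at least $R(R-2|x-z|)$, whose mean value is $R^2/(d+1)$. Hence
\begin{equation}\label{hole}
\omega_d(R/2)^d\le4|V|\qquad\text{for every cell }V .
\end{equation}
Some cell has volume at most $1/n$, and all cells have diameter at most $2R$. This proves \eqref{diam}.

\medskip
{\em Step 2: the volumes.} Let $V'$ be a cell with generator $y'$, and let $\mu=\avg_{V'}|(x-y')\cdot\nu|$. Averaging over unit vectors $\nu$ and comparing $V'$ with a ball, we find $\nu$ with
\[
\mu\ge\sqrt{\frac2{\pi d}}\;\frac d{d+1}\,\rho_{V'} .
\]
Take $z=y'+\mu\nu/2$ and $A=V'\cap\{(x-y')\cdot\nu\ge0\}$. As $y'$ is the centroid of $V'$, the left side of \eqref{exchange} is at least $\mu^2|V'|/4$. By \eqref{hole} applied to $V'$, we have $R^2\le4\cdot16^{1/d}\rho_{V'}^2$. Therefore
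\[
|V'|\le32\pi\,\frac{d+1}d\,16^{1/d}\,|V|\le192\pi|V|,
\]
which proves \eqref{vol}.

\medskip
{\em Step 3: the facets.} Let $y'$ be a neighbor of $y$. By Gr\"unbaum's inequality (fact (F1) below), the part of $V_{y'}$ where $(x-y')\cdot(y'-y)\le0$ has volume at least $|V_{y'}|/e$. On this part $|x-y|^2\le R^2+4R^2$. By \eqref{hole}, the number of neighbors is at most
\[
\frac{4e\,(\sqrt5R)^d}{(R/2)^d}=4e\cdot20^{d/2},
\]
which is \eqref{faces}.

\medskip
Finally, $Y$ is stable by Proposition \ref{locmin}. By \eqref{vol}, every cell has $\rho_V^2=(1+O(1/d))(n\omega_d)^{-2/d}$. Thus \eqref{law} with $k=0$ gives $n=n_*\exp(O(d^{5/6}))$.
\end{proof}

\section{Proofs of Proposition \ref{locmin} and Lemmas \ref{cell}--\ref{riesz}}\label{sec-lemmas}

We use the following known facts. Let $V\subset\R^d$ be a convex body with centroid $0$, and let $\lambda=\max_{|\nu|=1}\avg_V(x\cdot\nu)^2$.
\begin{itemize}
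\item[(F1)] (Minkowski; Gr\"unbaum \cite{Gru}.) We have $-V\subseteq dV$, and a half-space with $0$ on its boundary contains at least the fraction $1/e$ of $V$.
\item[(F2)] (Borell; see \cite{BGVV}.) For every seminorm $N$, $\avg_VN^2\le C(\avg_VN)^2$.
\item[(F3)] (Kannan, Lov\'asz and Simonovits \cite{KLS}.) We have $V\subseteq B(0,(d+1)\sqrt\lambda)$.
\item[(F4)] (Klartag \cite{Kl}.) The Poincar\'e inequality $\int_V|f-\avg_Vf|^2\le C_P\int_V|\nabla f|^2$ holds with $C_P\le C\lambda\log d$.
\item[(F5)] (Gromov and Milman \cite{GM}.) A $1$-Lipschitz function differs from its mean by more than $a$ on a fraction at most $C\exp(-ca/\sqrt{C_P})$ of $V$.
\end{itemize}

\begin{proof}({\bf of Proposition \ref{locmin}})
Place the generator at the origin, call its cell $V$, and let $\phi(x)=\dist^2(x,Y\setminus\{0\})-|x|^2$. Move the generator and its translates by a small vector $v$. Since $V$ is disjoint from its translates, the energy decreases by
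\[
\int_{\R^d}\big[(\phi+g)_+-\phi_+\big],\qquad g(x)=2x\cdot v-|v|^2 .
\]
The integrand is $g\mathbf 1_V$ plus a nonnegative remainder. Near a relative interior point of a facet $F$, the function $\phi$ is affine with slope $2\ell_F$. There the remainder integrates across $F$ to $g^2/(4\ell_F)+o(|v|^2)$. So the decrease is at least
\[
2v\cdot\int_Vx\dd x-|v|^2|V|+\sum_F\frac1{\ell_F}\int_F(x\cdot v)^2+o(|v|^2).
\]
This must be nonpositive for all small $v$, and \eqref{stable} follows.
\end{proof}

\begin{proof}({\bf of Lemma \ref{cell}})
Place $y$ at the origin. On a facet $F$ write $r=r_F=\ell_F/2$. Let $\kappa$ be the probability measure on $\partial V$ with density $r/(d|V|)$ with respect to area. A uniform point of $V$ has the form $\alpha x$, where $x$ has law $\kappa$ and $\alpha\in[0,1]$ is independent with density $d\,\alpha^{d-1}$. In particular $\int|x|^2\dd\kappa=(1+2/d)s\le2s$. The inequality in \eqref{stable}, and its sum over an orthonormal basis, read
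\begin{equation}\label{kappa}
\int\frac{(x\cdot\nu)^2}{r^2}\dd\kappa\le\frac2d,\qquad\int\frac{|x|^2}{r^2}\dd\kappa\le2 .
\end{equation}

\medskip
{\em Step 1.} By the Cauchy--Schwarz inequality, \eqref{kappa} and $r\le|x|$,
\[
\avg_V|x\cdot\nu|\le\int|x\cdot\nu|\dd\kappa\le\Big(\frac2d\int r^2\dd\kappa\Big)^{1/2}\le2\sqrt{s/d}.
\]
By (F2), $\lambda\le Cs/d$. Now (F4) gives (a), and (F3) gives the outer ball in (b). The mean of $|x|$ differs from $\sqrt s$ by at most $\sqrt{C_P}$. So (F5) bounds the fraction in (c) by $C\exp(-c\delta\sqrt{d/\log d})$, and (c) follows.

\medskip
{\em Step 2.} Let $r_0$ be the least value of $r$. By (F1), the chords of $V$ perpendicular to the corresponding facet have length at most $(d+1)r_0$. On each chord, $|x|$ is largest at an endpoint. Hence, by \eqref{kappa},
\[
\int_V|x|\le(d+1)r_0\int_{\partial V}|x|=d(d+1)r_0|V|\int\frac{|x|}r\dd\kappa\le\sqrt2\,d(d+1)r_0|V| .
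\]
By (F2) the left side is at least $c\sqrt s\,|V|$. This gives the inner ball in (b).

\medskip
{\em Step 3.} Since $\alpha\le1$, part (c) shows that $\kappa\{|x|^2<(1-\delta)s\}\le C\exp(-d^{1/7})$. We use (b) on this set and \eqref{kappa} on its complement:
\begin{equation}\label{harm}
\int r^{-2}\dd\kappa\le\frac2{(1-\delta)s}+\frac{Cd^4\exp(-d^{1/7})}s\le(1+C\delta)\frac2s .
\end{equation}
By Jensen's inequality, $\int r^2\dd\kappa\ge(1-C\delta)s/2$. Multiplying by $|V|$ and summing over the cells gives \eqref{m1}.

\medskip
{\em Step 4.} The set $V_y(u)$ is contained in the polytope
\[
P(u)=\{x:\ 2x\cdot y_F\le\ell_F^2+u\ \text{ for all facets }F\text{ of }V\},
\]
which is obtained from $V=P(0)$ by moving each facet outwards by $u/(2\ell_F)$. By the Brunn--Minkowski inequality, $\log|P(u)|$ is concave in $u$. Its derivative at $0$ is
\[
\frac1{|V|}\sum_F\frac{|F|}{2\ell_F}=\frac d4\int r^{-2}\dd\kappa .
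\]
Thus (d) follows from \eqref{harm}.
\end{proof}

\begin{proof}({\bf of Lemma \ref{var}})
Let $D=\int_\T(h-E)^2$, and let $\psi\in H^2(\T)$ solve $\Delta\psi=h-E$. Then $\int_\T|\nabla^2\psi|^2=D$, where the Hessian has the Hilbert--Schmidt norm. The function $h$ is Lipschitz, with $\nabla h=2(x-y)$ on $V_y$. By the centroid condition,
\[
D=\int_\T h\,\Delta\psi=-2\sum_{y\bmod\Gamma}\int_{V_y}(x-y)\cdot\big(\nabla\psi-\avg_{V_y}\nabla\psi\big)\dd x .
\]
Apply Lemma \ref{cell}(a) to each component of $\nabla\psi$, and use the Cauchy--Schwarz inequality twice:
\[
D\le C\sqrt{\frac{\log d}d}\sum_ys_y|V_y|^{1/2}\Big(\int_{V_y}|\nabla^2\psi|^2\Big)^{1/2}
\le C\sqrt{\frac{\log d}d}\Big(\sum_y|V_y|s_y^2\Big)^{1/2}D^{1/2}.
\]
Since $\sum|V_y|s_y^2\le\int_\T h^2=E^2+D$, we get $D\le Cd^{-1}(\log d)(E^2+D)$. For large $d$ the last term can be absorbed.
\end{proof}

\begin{proof}({\bf of Lemma \ref{ident}})
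Let $G$ be a face of codimension $k-1$ and let $F$ be a facet of $G$. Then $G^*$ is a facet of $F^*$. The outer unit normal $\nu$ of $G$ along $F$ is also the inner unit normal of $F^*$ along $G^*$, and $c_F-c_G=a_{GF}\,\nu$ for a real number $a_{GF}$. Thus $a_{GF}$ is the signed distance from $c_G$ to the facet $F$ of $G$, and it is also the signed distance from $c_F$ to the facet $G^*$ of $F^*$. By Pythagoras' theorem,
\begin{equation}\label{power}
r_F^2-|\zeta-c_F|^2=r_G^2-|\zeta-c_G|^2\qquad\text{for }\zeta\in G^* .
\end{equation}
Put $m=d-k+1=\dim G$, so that $k\binom dk=m\binom d{k-1}$. Define
\[
[f]:=\frac1{k\binom dk}\sum_{(G,F)\bmod\Gamma}a_{GF}\int_F\int_{G^*}f\dd\zeta\dd\xi .
\]

If $f$ is homogeneous of degree $j$ about a point in the affine hull of a polytope $P$, the divergence theorem says that $(\dim P+j)\int_Pf$ is the sum of the integrals of $f$ over the facets, each multiplied by its signed distance from that point. Applying this to $G$, we find
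\[
[f]=\langle f\rangle_{k-1}\quad\text{if }f=f(G,\zeta),\qquad
\big[|\xi-c_G|^2\big]=\frac{m+2}m\big\langle|\xi-c_G|^2\big\rangle_{k-1}.
\]
Applying it to $F^*$, we find
\[
[f]=\langle f\rangle_k\quad\text{if }f=f(F,\xi),\qquad
\big[|\zeta-c_F|^2\big]=\frac{k+2}k\big\langle|\zeta-c_F|^2\big\rangle_k .
\]
The choice $f=1$ gives $\langle1\rangle_k=\langle1\rangle_{k-1}$, and $\langle1\rangle_0=1$. The choice $f=h(\xi)=r_G^2+|\xi-c_G|^2$ gives the second assertion.

For the third, put $R_k=\langle r_F^2\rangle_k$ and $P_k=\langle r_F^2-|\zeta-c_F|^2\rangle_k$. By \eqref{power}, $P_{k-1}=R_k-\frac{k+2}k(R_k-P_k)$, that is,
\begin{equation}\label{rec}
(k+2)P_k=2R_k+kP_{k-1}.
\end{equation}
On a $k$-simplex with vertices $v_i$, the mean of $|\zeta|^2$ is
\[
\frac{\sum|v_i|^2+|\sum v_i|^2}{(k+1)(k+2)} .
\]
Triangulating $F^*$ without new vertices, we get $\avg_{F^*}|\zeta-c_F|^2\ge r_F^2/(k+2)$. Hence
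\begin{equation}\label{RP}
(k+1)R_k\ge(k+2)P_k .
\end{equation}

We claim that $(k+2)P_k\ge2kR_1$. For $k=1$ this is \eqref{rec}, since $P_0=0$. For $k\ge2$, \eqref{rec}, \eqref{RP} and induction give
\[
\frac{k-1}{k+1}\,(k+2)P_k\ge kP_{k-1}\ge\frac{k-1}{k+1}\,2kR_1 .
\]
The claim and \eqref{RP} complete the proof.
\end{proof}

\begin{proof}({\bf of Lemma \ref{riesz}})
The Riesz rearrangement inequality \cite[Theorem 3.7]{LL} states that $\iint f(x)g(z)q(x+z)\dd x\dd z$ does not decrease when three nonnegative functions are replaced by their symmetric decreasing rearrangements. So we may assume that $A$ and $B$ are balls centered at the origin. Then $|X+Z|^2$ has mean $\frac d{d+2}(a^2+b^2)$. Each of $|X|^2$, $|Z|^2$ and $2X\cdot Z$ has standard deviation at most $Cd^{-1/2}(a^2+b^2)$. Since $|X+Z|^2\le\beta^2$ with probability at least $1/2$, the lemma follows from Chebyshev's inequality.
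\end{proof}

\section{Why stability is needed}\label{sec-examples}

A cubic lattice is a CVT. Its cells have $2d$ facets and normalized second moment $1/12$ in every dimension, so Theorem \ref{main} fails for general CVTs. It violates \eqref{stable} as soon as $d\ge5$.

Theorem \ref{every}(i) also fails without stability. The possibility raised in \cite{CL} does occur.

\begin{prop}
On a fixed flat $3$-torus there are CVTs with arbitrarily large $n$ in which every cell has at least $n/2$ facets.
\end{prop}

\begin{proof}
We take $\Gamma=\Z\times\Z\times2\Z$, and rescale at the end. Minimize the energy over configurations of the form
\[
(\pm a_i,0,0),\qquad(0,\pm b_i,1),\qquad1\le i\le m .
\]
At a minimum the $n=4m$ points are distinct modulo $\Gamma$. Indeed, a repeated pair could be moved to a new position, and a pair whose two points coincide could be split; either change lowers the energy. The configuration is invariant under the three coordinate reflections. So each centroid lies on the line of its generator, and by minimality it coincides with the generator. Thus we have a CVT.

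For $0\le x_3\le1$, the squared distances from $x$ to the two families are $x_3^2+D_1$ and $(1-x_3)^2+D_2$, where $D_1,D_2\in[0,1/2]$ depend only on $(x_1,x_2)$. Hence they agree at some height above each point $(x_1,x_2)$. Modulo $\Gamma$, the nearest generator of the first family depends only on $x_1$, and that of the second family only on $x_2$. So every generator of one family shares a facet with a translate of every generator of the other.
\end{proof}

\section{Conclusion and future directions}

We have shown that the two conditions \eqref{stable}, which involve one cell at a time, determine the geometry of a CVT in high dimension. They fix the volume radius of typical cells and faces, and they force the normalized second moment of typical cells to be optimal. They also suffice for a bound on the geometric complexity which is independent of $n$.

Our results do not decide Conjecture \ref{Gersho} in any fixed dimension, and we leave two further questions open. First, Theorem \ref{main} weights cells by their volume. It does not exclude a local minimizer which spends most of its generators on a set of vanishing volume, and we do not know whether the factor $(n\max|V_y|)^{2/d}$ in Corollary \ref{cor}(ii) can be removed. Second, \eqref{count} ignores faces of negligible weight. For the mean of the total number of facets in an optimal CVT we have only the bounds $2^{d/2-o(d)}$ and $4e\cdot20^{d/2}$. It would be interesting to know whether it grows like $2^d$, as it does for a generic lattice.

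\end{document}
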